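\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bt}{\bm{t}}
\newcommand{\be}{\bm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Four-Point Proof that the Independence Score\\ Identifies Noisy ICA Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Component Analysis (ICA) seeks to undo an unknown linear mixing of independent signals. For mixtures observed in Gaussian noise of unknown covariance, Kumar, Sarkar, Bickel and Bean introduced a score for candidate demixing matrices. Their main theorem says that it vanishes exactly at the correct ones. We give a simpler proof, which multiplies characteristic functions at the four corners of a rectangle and solves the resulting recurrence in closed form. It takes no logarithms, solves no differential equation and cites no characterization theorem for the Gaussian law. Zeros of characteristic functions need no separate treatment. The only analytic input is the expansion $\E[e^{isX}]=1-s^2\var(X)/2+o(s^2)$ for centered $X$. With a different last step, the argument also covers sources that have no moments.
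\end{abstract}

\section{Introduction}
\label{sec:intro}
Independent Component Analysis is a standard model for separating signals when neither their laws nor the way they were mixed is known~\cite{comon}. In its noisy form, one observes
\begin{equation}
\bx=B\bz+\bg. \label{eq:model}
\end{equation}
Here $B\in\R^{k\times k}$ is invertible, and the sources $z_1,\dots,z_k$ are independent and centered, with finite variances. The noise $\bg\sim N(\bm 0,\Sigma)$ is independent of $\bz$, and $\Sigma$ is unknown and possibly singular. Let $P$ be the law of $\bx$ and let $S:=\cov(\bx)$.

When $\bg=0$, a candidate $F$ for $B^{-1}$ can be judged by comparing the characteristic function of $F\bx$ with the product of its marginal characteristic functions~\cite{eriksson,chen}. Noise spoils this test, since even $B^{-1}\bx$ may have dependent coordinates. Kumar, Sarkar, Bickel and Bean~\cite{kumar} repair it with a correction that involves only $S$. Their Theorem~1 shows that the corrected score vanishes precisely when $F$ is $B^{-1}$ up to the order and scale of its rows. It is the basis of their method for choosing among ICA algorithms, and our aim is to prove it as simply as possible. We do not revisit their results on sampling error and on optimization.

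Section~\ref{sec:background} reviews the existing proofs. Section~\ref{sec:main} states the theorem, the three elementary facts behind our proof, and an extension. Appendix~\ref{sec:proofs} gives the complete proofs.

\section{Background and overview}
\label{sec:background}

\textbf{Notation:} Vectors are in bold, and $\be_1,\dots,\be_k$ is the standard basis. The diagonal part of a matrix $\Lambda$ is $\diag(\Lambda)$. A \emph{scaled permutation} is a matrix with exactly one nonzero entry in each row and each column. Constants count as Gaussian. Given $F$, we put $D:=FB$ and call the coordinates of $\by:=D\bz$ the \emph{outputs}. The source $z_\ell$ \emph{enters} the output $y_j$ if $D_{j\ell}\ne0$.

\medskip\noindent
\textbf{Identifiability:} Uniqueness in ICA comes down to one fact: if the outputs are independent, then a source that enters two of them is Gaussian. For the corrected score, the same conclusion is needed when the outputs are independent only up to Gaussian factors.

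\medskip\noindent
\textbf{Proof strategies and what they require:} Earlier arguments fall into three groups.

\emph{(I) Characterization theorems.} Comon~\cite{comon} deduces noiseless identifiability from the Darmois--Skitovich theorem~\cite{darmois,skitovich}. Gaussian factors are covered by the theory of linear structures of Kagan, Linnik and Rao~\cite[Ch.~10]{klr}, which also allows more sources than sensors. Forr\'e's recent self-contained account~\cite{forre} goes through local logarithms, repeated differencing, Fr\'echet's functional equation and Marcinkiewicz's theorem.

\emph{(II) Diagonal Hessians.} Theis~\cite{theis} avoids these theorems by observing that independence makes the Hessian of the log-characteristic function diagonal. The proof in~\cite{kumar} is of this type, and it is the simplest earlier proof of their theorem known to us. One takes logarithms, computes a mixed second derivative, separates variables, and finds that the log-characteristic function of a shared source has constant second derivative. These logarithms need not exist away from the origin, as a uniform source shows. A complete proof along these lines therefore needs one more step, by connectedness or analytic continuation, to pass from an interval to the whole line. That step is standard, and it is left implicit in~\cite{kumar}.

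\emph{(III) Whitening.} In the noiseless model one may assume that $D$ is orthogonal. One can then use uniqueness of an eigendecomposition~\cite{hyvarinen} or a strict inequality for a measure of non-Gaussianity~\cite{laplante}. This reduction is unavailable for the corrected score, because whitening $\bx$ does not whiten $B\bz$.

\medskip\noindent
\textbf{Our contributions:}

1) We prove the theorem of~\cite{kumar} with one algebraic identity, one induction and one limit. The induction expresses the characteristic function of a shared source \emph{at an arbitrary point} through values taken \emph{near the origin}. This formula, Eq~\eqref{eq:closed}, replaces the logarithms, the differential equation and the continuation step of strategy (II). All dimensions $k$ are treated at once.

2) Since nothing is differentiated, the argument extends to sources without moments, a case usually handled by strategy (I).

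\medskip
Several ingredients are borrowed. The four-point identity for product functions is the finite-difference form of Theis's criterion, and differencing is the classical tool of~\cite{darmois,skitovich}. The recurrence we reach is a form of the Kac--Bernstein equation~\cite{kac,bernstein}, which has long been solved by elementary means; see~\cite{mironyuk,satomi} for later work on it. The final limit is the one in the textbook proof of the central limit theorem. What we contribute is the direct passage from the score to this recurrence, and the short proof that results.

\section{Main contributions}
\label{sec:main}

\subsection{Independence score}
With $\Lambda:=FSF^T$, the score of~\cite{kumar} is
\begin{equation}
\Delta(\bt,F|P):=\Bigl|\,e^{-\bt^T\diag(\Lambda)\bt/2}\;\E\bigl[e^{i\bt^TF\bx}\bigr]
-e^{-\bt^T\Lambda\bt/2}\prod_{j=1}^k\E\bigl[e^{it_j(F\bx)_j}\bigr]\Bigr|. \label{eq:score}
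\end{equation}

\begin{theorem}[{\cite[Theorem 1]{kumar}}]
\label{thm:main}
In the model~\eqref{eq:model}, let the sources be non-Gaussian and let $F\in\R^{k\times k}$ be invertible. Then $\Delta(\bt,F|P)=0$ for all $\bt\in\R^k$ if and only if $F=DB^{-1}$ for a scaled permutation $D$.
\end{theorem}

\begin{remark}[Hypotheses]
The statement in~\cite{kumar} also asks for twice differentiable characteristic functions. We use only the finite variances that define $S$. Non-Gaussianity of every source is not written in that statement, but it is used in its proof. Remark~\ref{rem:gaussian} shows that it is necessary when $k\ge2$.
\end{remark}

\subsection{Properties of the corrected characteristic function}
\label{sec:properties}
For a centered real random variable $X$ with finite variance, define the complex number
\[
h(X):=\E[e^{iX}]\,e^{\var(X)/2}.
\]
It has three properties.
\begin{enumerate}
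\item[(a)] $h(X+Y)=h(X)h(Y)$ if $X$ and $Y$ are independent.
\item[(b)] $h(sX)=1+o(s^2)$ as $s\to0$.
\item[(c)] $h(sX)=1$ for all $s\in\R$ if and only if $X$ is Gaussian.
\end{enumerate}
Property (a) holds because the expectation factors and the variances add. For (b), the bound $|e^{iv}-1-iv|\le v^2/2$ and dominated convergence give $\E[e^{isX}]=1-s^2\var(X)/2+o(s^2)$, and the factor $e^{s^2\var(X)/2}$ cancels the quadratic term. Property (c) says that $N(0,\sigma^2)$ is the law with characteristic function $e^{-\sigma^2s^2/2}$.

These are multiplicative versions of the properties that \cite[Assumption 1]{kumar} asks of a contrast function. Indeed, the CHF contrast of that paper is $\log|h(\bm u^T\bx)|^2$.

\subsection{Sources without moments}
The next result is not needed for Theorem~\ref{thm:main}. Its content belongs to the classical theory~\cite{klr,forre}, and we include it to show that the same recurrence reaches it.

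\begin{theorem}
\label{thm:nomoments}
In the model~\eqref{eq:model}, let the sources be independent and non-Gaussian, with no moment assumptions. Define $\Delta$ by Eq~\eqref{eq:score} with any real symmetric matrix $S$. If $F$ is invertible and $\Delta(\bt,F|P)=0$ for all $\bt$, then $FB$ is a scaled permutation.
\end{theorem}

The case $S=\Sigma=0$ is the identifiability of noiseless ICA with non-Gaussian sources.

\section{Conclusion}
A vanishing score says that $h$ factors over the outputs, and independence makes it factor over the sources. When a source enters two outputs, comparing the two factorizations on a rectangle gives a recurrence that forces the source to be Gaussian. The noise drops out at the start, because $h$ equals $1$ on Gaussian variables.

\begin{thebibliography}{99}
\bibitem{bernstein} S.~N. Bernstein. On a property which characterizes a Gaussian distribution. \emph{Proc. Leningrad Polytech. Inst.}, 217(3):21--22, 1941.
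\bibitem{chen} A.~Chen and P.~J. Bickel. Consistent independent component analysis and prewhitening. \emph{IEEE Trans. Signal Process.}, 53(10):3625--3632, 2005.
\bibitem{comon} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 36(3):287--314, 1994.
\bibitem{darmois} G.~Darmois. Analyse g\'en\'erale des liaisons stochastiques. \emph{Rev. Inst. Internat. Statist.}, 21:2--8, 1953.
\bibitem{eriksson} J.~Eriksson and V.~Koivunen. Characteristic-function-based independent component analysis. \emph{Signal Processing}, 83(10):2195--2208, 2003.
\bibitem{forre} P.~Forr\'e. Foundations of independent component analysis. arXiv:2608.13229, 2026.
\bibitem{hyvarinen} A.~Hyv\"arinen, I.~Khemakhem, and R.~Monti. Identifiability of latent-variable and structural-equation models: from linear to nonlinear. arXiv:2302.02672, 2023.
\bibitem{kac} M.~Kac. On a characterization of the normal distribution. \emph{Amer. J. Math.}, 61(3):726--728, 1939.
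\bibitem{klr} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{kumar} S.~Kumar, P.~Sarkar, P.~Bickel, and D.~Bean. Nonparametric evaluation of noisy ICA solutions. arXiv:2401.08468, 2024.
\bibitem{laplante} F.~Laplante, C.~Ambroise, and P.~Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.
\bibitem{mironyuk} M.~V. Mironyuk. On the Bernstein functional equation. \emph{Mat. Fiz. Anal. Geom.}, 11(2):177--188, 2004.
\bibitem{satomi} T.~Satomi. Continuous solutions of the complex Kac--Bernstein functional equation on the integers and the real numbers. arXiv:2607.24033, 2026.
\bibitem{skitovich} V.~P. Skitovich. On a property of the normal distribution. \emph{Dokl. Akad. Nauk SSSR}, 89:217--219, 1953.
\bibitem{theis} F.~J. Theis. A new concept for separability problems in blind source separation. \emph{Neural Computation}, 16(9):1827--1850, 2004.
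\end{thebibliography}

\appendix
\section{Appendix}
\numberwithin{equation}{section}

\subsection{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying Eq~\eqref{eq:score} by $e^{\bt^T(\Lambda+\diag(\Lambda))\bt/2}$ turns it into $|h(\bt^TF\bx)-\prod_jh(t_j(F\bx)_j)|$. We have $F\bx=\by+F\bg$, where $\by=D\bz$ and $D=FB$. By (a) and (c), the term $F\bg$ does not affect $h$. So the score vanishes identically if and only if
\begin{equation}
h(\bt^T\by)=\prod_{j=1}^k h(t_jy_j)\qquad\text{for all }\bt\in\R^k. \label{eq:product}
\end{equation}
If $D$ is a scaled permutation, then the outputs are independent and (a) gives Eq~\eqref{eq:product}.

Conversely, assume Eq~\eqref{eq:product}, and suppose that a source $Z$ enters two outputs. Suitable multiples of these outputs are $Z+U$ and $Z+V$, where $U$ and $V$ are linear combinations of the other sources. Since $D$ is invertible, $Z$ is itself a linear combination of the outputs. Hence, for all real $s$ and $a$,
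\begin{equation}
h(sZ)\;h\bigl(sZ+a(Z+U)+a(Z+V)\bigr)=h\bigl(sZ+a(Z+U)\bigr)\;h\bigl(sZ+a(Z+V)\bigr). \label{eq:four}
\end{equation}
Indeed, write $sZ=\bt^T\by$. Adding $a(Z+U)$ shifts one coordinate of $\bt$, and adding $a(Z+V)$ shifts a different one. So Eq~\eqref{eq:product} expands both sides into the same $2k$ factors.

By (b), the numbers $h(aZ)$, $h(aU)$, $h(aV)$ and $h(a(U+V))$ are nonzero for small $a$. For such $a$, use (a) to split $U$ and $V$ off from $Z$ in Eq~\eqref{eq:four}. For every $s\in\R$ this gives
\begin{equation}
h(sZ)\,h((s+2a)Z)=c_a\,h((s+a)Z)^2,\qquad c_a:=\frac{h(aU)\,h(aV)}{h(a(U+V))}. \label{eq:rec}
\end{equation}
Take $s=0,a,2a,\dots$ in turn, starting from $h(0)=1$. Every $h(naZ)$ is then nonzero, and each ratio of consecutive terms is $c_a$ times the previous ratio. Therefore
\begin{equation}
h(naZ)=h(aZ)^n\,c_a^{\,n(n-1)/2}\qquad(n=0,1,2,\dots). \label{eq:closed}
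\end{equation}
Now fix $s\in\R$, put $a=s/n$ and let $n\to\infty$. By (b), both $h(aZ)$ and $c_a$ lie within some $\varepsilon_n=o(n^{-2})$ of $1$. The right side of Eq~\eqref{eq:closed} has at most $n^2$ factors, so
\[
|h(sZ)-1|\le(1+\varepsilon_n)^{n^2}-1\longrightarrow0 .
\]
By (c), $Z$ is Gaussian, a contradiction. Thus each column of $D$ has at most one nonzero entry. Being invertible, $D$ is a scaled permutation.
\end{proof}

\begin{remark}[Gaussian sources]
\label{rem:gaussian}
If Gaussian sources are allowed, then for invertible $F$ the score vanishes identically if and only if each non-Gaussian source enters exactly one output. Necessity is what was just proved. For sufficiency, absorb the Gaussian sources into $\bg$. What remains of the outputs is independent, so (a) applies. In particular, if $k\ge2$ and $z_1$ is Gaussian, then $F=(I+\be_2\be_1^T)B^{-1}$ has score zero.
\end{remark}

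\begin{proof}[Proof of Theorem~\ref{thm:nomoments}]
Put $Q(\bt):=\bt^TF(S-\Sigma)F^T\bt/2$. Since the score vanishes, $\E[e^{i\bt^T\by}]\,e^{Q(\bt)}$ is a product of functions of the single coordinates $t_j$. Suppose that a source $Z$, with characteristic function $\varphi$, enters two outputs, and define $U$ and $V$ as before. Choose $\delta>0$ so that $\varphi(a)$ and $\E[e^{ia(U+V)}]$ are nonzero for $|a|<\delta$.

Evaluate the product function at the four points used in Eq~\eqref{eq:four}. A mixed second difference of $Q$ does not depend on the base point. So for $|a|<\delta$ we again get $\varphi(s)\varphi(s+2a)=c_a\varphi(s+a)^2$ for all $s$, with some $c_a$ independent of $s$. Setting $s=-a$ shows that $c_a=|\varphi(a)|^2$, and Eq~\eqref{eq:closed} becomes
\[
\varphi(na)=\varphi(a)^n\,|\varphi(a)|^{n(n-1)} .
\]
Thus $\varphi$ has no zeros, and $\varphi=e^L$ for a continuous $L:\R\to\mathbb{C}$ with $L(0)=0$. The difference $L(na)-n^2\re L(a)-in\im L(a)$ lies in $2\pi i\mathbb{Z}$, is continuous in $a$ and vanishes at $a=0$. It is therefore zero for $|a|<\delta$. Take $a=1/m$ for an integer $m>1/\delta$, and compare a general $n$ with $n=m$. This gives
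\[
L(s)=s^2\re L(1)+is\im L(1)
\]
for every positive rational $s=n/m$. Continuity and $\varphi(-s)=\overline{\varphi(s)}$ extend the resulting formula for $\varphi$ to all of $\R$, and $\re L(1)\le0$ because $|\varphi|\le1$. So $Z$ is Gaussian, a contradiction. As before, $FB$ is a scaled permutation.
\end{proof}

\end{document}
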